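# Sparse alignment of kinetic cooperative systems on the line can be exponentially slow under a dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kinetic cooperative system can be brought close to a prescribed velocity in time $O(1/c)$ by a bounded control acting on a fraction $c$ of the crowd. The known strategy changes the controlled agents very quickly. We show that this cannot be avoided.

Our example is one-dimensional, with interaction kernel $L\max(v,0)$ and a target below the largest initial velocity. If $c=1/n$ and each controlled group must be kept for a fixed time $\tau$, then for any compactly supported, absolutely continuous datum, every control needs a time at least of order $e^{L\tau n/2}$. When $\tau$ is smaller than the precision and agents can be addressed individually, a cyclic strategy attains the worst-case bound asymptotically, constant included, for every $L$-Lipschitz cooperative kernel.

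In the same example, with no dwell time and no deadline, the average agent must still be taken under control at least of order $1/c$ separate times.

## 1. Introduction

A regulator who wants to steer a crowd can usually act on only a few of its members at once. Sparse control strategies compensate by visiting different groups in turn. Since it takes time to reach a new group, it matters how fast this rotation has to be. We study this question for cooperative systems, in which agents are attracted to each other's velocities.

We consider the controlled kinetic equation
$$\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big([\Psi[\mu]+\chi_{\omega(t)}u]\mu\big)=0,\tag{1}$$
where $\Psi[\mu](x,v)=\int\psi(y-x,w-v)\,d\mu(y,w)$. The kernel $\psi:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is Lipschitz and *cooperative with intensity at most $L$*, that is,
$$\psi(x,v)=\xi(x,v)v,\qquad 0\le\xi\le L .\tag{2}$$
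Every $L$-Lipschitz cooperative kernel satisfies (2). The initial probability measure $\mu^0$ has compact support, and we write $\mu^0\in P_c^{ac}$ if it is also absolutely continuous. The feedback $\chi_\omega u$ is Lipschitz in $(x,v)$, with $|u|\le1$ and $\mu(t)(\omega(t))\le c$.

Bonnet and Rossi (2017), following Piccoli, Rossi and Trélat (2015, 2016), proved that any $\mu^0\in P_c^{ac}$ can be approximately aligned around any prescribed velocity. For $d=1$ and an $L$-Lipschitz kernel, they brake $n=\lceil2/c\rceil$ groups in turn. A sweep of duration $S$ lowers their bound on the velocity by $e^{-LS}S/n$. They take $S\le1/L$, which gives a total time $O(1/c)$ but keeps each group for a time at most $c/(2L)$.

Fast switching is a recognized drawback of sparse control. Caponigro et al. (2015) introduced *time sparsity* to limit it, and Caponigro et al. (2017) used hysteresis. We do not know of an earlier lower bound showing that (1) requires it. Exponential slowdowns of other kinds are known for uncontrolled averaging on time-varying graphs (see Olshevsky and Tsitsiklis, 2011) and for epidemics with a limited curing budget (Drakopoulos et al., 2017).

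To say which agents are controlled, we label them by a probability space $(\mathcal A,\mathbb P)$ and write
$$\dot x_a=v_a,\qquad \dot v_a=\int\psi(x_b-x_a,v_b-v_a)\,d\mathbb P(b)+u_a(t).\tag{3}$$
For bounded initial data this system is well posed, by Picard iteration. The choice $\mathbb P=\mu^0$ gives the characteristics of (1), and the uniform measure on $\{1,\dots,N\}$ gives the $N$-agent system.

**Definition 1.** An *agentwise control* consists of a function $u_a(t)$ and *active sets* $A(t)\subset\mathcal A$, jointly measurable in $(a,t)$, such that $|u_a(t)|\le\mathbf 1_{A(t)}(a)$. It is *$c$-sparse* if $\mathbb P(A(t))\le c$ for all $t$. It has *dwell time $\tau$* if time is divided into consecutive intervals, called *slots*, of length at least $\tau$, on each of which $A(\cdot)$ is constant.

A feedback in (1) is a special case, in which $A(t)$ contains the agents located in $\omega(t)$. It is $c$-sparse with dwell time $\tau$ when the agents that meet $\omega$ during any one slot have total mass at most $c$. The dwell time thus restricts the turnover of agents, rather than the motion of $\omega$. The strategy of Bonnet and Rossi is of this type, with slots of length $S/n$.

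**Definition 2.** The crowd is *aligned* at time $T$ if $|v_a(T)|\le\epsilon$ for almost every $a$. We denote by $T_{n,\tau}$ the infimum of the alignment times over all $\frac1n$-sparse agentwise controls with dwell time $\tau$.

Taking the target velocity to be $0$ is no restriction, by Galilean invariance. Our example is the $L$-Lipschitz kernel
$$\psi_L(x,v)=Lv_+=L\max(v,0),\qquad d=1,$$
under which agents respond only to faster agents. Set
$$\ell=L\tau,\qquad E_j=e^{\ell j(j-1)/(2n)},\qquad \Theta_n=\frac{\ell}{e^\ell-1}\sum_{j=1}^nE_j .$$

**Theorem 1.** *Let $L,\tau>0$, $0<\epsilon<R$ and $n\ge4$.*

*(i) If $\psi=\psi_L$ and all initial velocities are at least $R$, then*
$$T_{n,\tau}\ge(R-\epsilon)\,\Theta_n .$$

*(ii) Let $d\ge1$, let $\psi$ satisfy (2), and let $\tau<\epsilon$. If all initial speeds are at most $R$ and the crowd can be split into $n$ groups of equal mass, then*
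$$T_{n,\tau}\le e^{(32+3\ell)/n}(R-\epsilon)\,\Theta_n+n\tau .$$

*(iii) Let $\psi=\psi_L$, and let $\mu^0\in P_c^{ac}$ be any datum whose support has largest velocity $R$. For fixed $\tau$, as $n\to\infty$,*
$$T_{n,\tau}\ge(1+o(1))\,(R-\epsilon)\,\frac{L\tau}{4\sinh^2(L\tau/2)}\;e^{L\tau(n-1)/2}.$$
*Equality holds if moreover $\tau<\epsilon$ and all initial speeds are at most $R$.*

So the exponent in the loss factor $e^{-LS}$ of Bonnet and Rossi can be halved, and no strategy does better. Parts (i) and (ii) also cover $N=n$ agents controlled one at a time.

The theorem describes the transition between linear and exponential time. If $L$ is fixed and $nL\tau\to\lambda<\infty$, the bounds in (i) and (ii) are both equivalent to
$$n(R-\epsilon)\int_0^1e^{\lambda q^2/2}\,dq .$$
In particular, in dimension one and for $\tau<\epsilon$, the worst-case time is $O(n)$ if and only if $\tau=O(1/n)$.

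Our second result assumes no dwell time, so it applies to every control admissible for (1). For a control on $[0,T]$, let $\nu_a$ be the least number of intervals whose union is $\{t:a\in A(t)\}$ up to a null set. We set $\nu_a=\infty$ if no finite number suffices. The *mean number of interventions* is $\mathcal N=\int\nu_a\,d\mathbb P(a)$. A $c$-sparse control with $K$ slots has $\mathcal N\le cK$.

**Theorem 2.** *Fix $L>0$, $0<\epsilon<R$ and $\mu^0\in P_c^{ac}$, and let $c\to0$.*

*(i) If $\psi=\psi_L$ and the support of $\mu^0$ has largest velocity $R$, then every $c$-sparse control that aligns the crowd satisfies*
$$\mathcal N\ge\Big(\frac49-o(1)\Big)\frac{L(R-\epsilon)}c .$$
*The error term does not depend on the control or on its duration. In particular, at least $(\frac49-o(1))L(R-\epsilon)/c^2$ slots are needed.*

*(ii) For any $d$ and any kernel satisfying (2), if all initial speeds are at most $R$, then some $c$-sparse agentwise control aligns the crowd with at most $(\frac12+o(1))L(R-\epsilon)/c^2$ slots.*

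We do not determine the best constant between $4/9$ and $1/2$.

Section 2 reduces both problems to a scalar system. Section 3 proves an estimate valid for every control on one slot and deduces Theorem 1. It also discusses Lipschitz feedbacks, higher dimensions and reciprocal kernels. Section 4 proves Theorem 2.

## 2. A scalar cooperative system

### 2.1 Comparison properties

For a bounded measurable $w:\mathcal A\to\mathbb R$, set $B[w](y)=L\int(w_b-y)_+\,d\mathbb P(b)$. We study
$$\dot w_a=B[w](w_a)-p_a(t),\qquad 0\le p_a\le1 .\tag{4}$$
This system is invariant under adding a constant to $w$. It obeys the classical comparison principle for monotone systems (see Smith, 1995), in the following form.

**Lemma 3.** *Let $y_a(t)$ and $w_a(t)$ be bounded, measurable, and Lipschitz in $t\in[0,T]$, with $y(0)\le w(0)$. Suppose that*
$$\dot y_a-B[y](y_a)\le\dot w_a-B[w](w_a)$$
*at almost every time at which $y_a>w_a$. Then $y\le w$ on $[0,T]$.*

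*Proof.* Let $M(t)=\int(y_b-w_b)_+\,d\mathbb P(b)$. When $y_a>w_a$ we have $B[y](y_a)-B[w](w_a)\le LM$. Hence $(y_a-w_a)_+(t)\le L\int_0^tM$. Integrating in $a$ and applying Gronwall's lemma gives $M=0$. $\square$

In particular, any constant upper bound on a solution of (4) persists in time. Solutions of (4) also provide controls for all cooperative kernels.

**Lemma 4.** *Let $\psi$ satisfy (2), let the initial speeds be at most $R$, and split the crowd into $n$ groups of equal mass. Let $(w_1,\dots,w_n)$ solve (4) with equal weights, $w_i(0)=R$ and $p_i(t)\in\{0,1\}$. Suppose that all $w_i\ge r>0$ on $[0,T]$. Then the control*
$$u_a=-p_i(t)\frac{v_a}{\max(|v_a|,r)}\qquad(a\text{ in group }i)$$
*gives $|v_a|\le w_i$ on $[0,T]$.*

*Proof.* When $|v_a|>w_i\ge r$, assumption (2) gives $\frac d{dt}|v_a|\le B[|v|](|v_a|)-p_i$. Apply Lemma 3. $\square$

### 2.2 The flow of velocity levels

Let $w$ solve (4) with $w(0)\le R$, and put $m(t,y)=\mathbb P(w_a(t)>y)$. The field $B[w(t)](y)$ is continuous. In $y$ it is convex and $L$-Lipschitz, with right derivative $-Lm(t,y)$, and it vanishes for $y\ge R$. Its flow $\phi_t$ is therefore an increasing bi-Lipschitz map of $\mathbb R$ that fixes $R$. Define
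$$z_a(t)=\phi_t^{-1}(w_a(t)),\qquad q_t(z)=m(t,\phi_t(z))=\mathbb P(z_a(t)>z).$$

**Lemma 5.** *The right derivative of $\phi_t$ at $z$ is*
$$J_t(z)=\exp\Big(-L\int_0^tq_s(z)\,ds\Big)\le1 .$$
*Each $z_a$ is locally Lipschitz and nonincreasing, and $J_t(z_a)\,\dot z_a=-p_a$ for almost every $t$.*

*Proof.* For $z'>z$,
$$\frac{\phi_t(z')-\phi_t(z)}{z'-z}=\exp\int_0^t\frac{B[w(s)](\phi_s(z'))-B[w(s)](\phi_s(z))}{\phi_s(z')-\phi_s(z)}\,ds .$$
Letting $z'\downarrow z$ proves the first claim, by dominated convergence.

The curve $z_a$ is locally Lipschitz because $w_a$ and $(t,y)\mapsto\phi_t^{-1}(y)$ are. At almost every $t$, equation (4) gives
$$\phi_t(z_a(t+\delta))-\phi_t(z_a(t))=-p_a(t)\delta+o(\delta).$$
Hence $\dot z_a\le0$ almost everywhere. For $\delta<0$ we then have $z_a(t+\delta)\ge z_a(t)$, so letting $\delta\uparrow0$ gives the identity with the right derivative. $\square$

Thus uncontrolled agents stay on their level $z$, and each level contracts at a rate proportional to the mass above it. To lower the largest velocity, the whole crowd must be carried across some levels. This takes at least $n$ slots, during which these levels shrink exponentially. We now quantify this.

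## 3. Proof of Theorem 1

### 3.1 The fundamental estimate on one slot

For a continuous $W:[0,1]\to[0,\infty)$ with $W(1)=0$, we measure progress by
$$D(t)=\int_{-\infty}^RW(m(t,y))\,dy .$$
We have $D=0$ when $w\equiv R$, and
$$D(t)\ge(R-\epsilon)W(0)\quad\text{when }w(t)\le\epsilon .\tag{5}$$

**Lemma 6.** *Let $w\le R$ solve (4) on $[0,\sigma]$, and suppose that the agents with $\int_0^\sigma p_a\,dt>0$ have mass at most $\theta$. Let $\rho\ge0$ be a bounded Borel function such that*
$$W(q)-e^{L\sigma q}W(q+h)\le\rho(q)h\tag{6}$$
*for $0\le q\le1$ and $0\le h\le\min(\theta,1-q)$. Then*
$$D(\sigma)-D(0)\le\int_0^\sigma\kappa(\sigma-t)\int p_a(t)\,d\mathbb P(a)\,dt,\qquad \kappa(s)=\sup_{0\le q\le1}\rho(q)e^{-Lqs}.$$

*Proof.* Write $q=q_\sigma(z)$ and
$$h=q_0(z)-q_\sigma(z)=\mathbb P\big(z_a(\sigma)\le z<z_a(0)\big)\in[0,\theta].$$
Since $q_t(z)$ is nonincreasing in $t$, we have $J_\sigma\le e^{-Lq(\sigma-t)}J_t$. In particular $e^{L\sigma q}J_\sigma\le1$. The change of variables $y=\phi_\sigma(z)$ and (6) give
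$$D(\sigma)-D(0)=\int_{-\infty}^R\big[W(q)J_\sigma-W(q+h)\big]dz\le\int_{-\infty}^R\rho(q)\,h\,J_\sigma\,dz .$$
By Fubini's theorem, the last integral is
$$\int\!\!\int_{z_a(\sigma)}^{z_a(0)}\rho(q)J_\sigma\,dz\,d\mathbb P(a)\le\int\!\!\int_0^\sigma\kappa(\sigma-t)\,J_t(z_a)\,|\dot z_a|\,dt\,d\mathbb P(a).$$
Lemma 5 concludes the proof. $\square$

### 3.2 The lower bounds

Define $W_n=0$ and $W_j=e^{\ell j/n}(W_{j+1}+1/n)$ for $0\le j<n$. Let $W$ be the piecewise linear function with $W(j/n)=W_j$. Since $E_{j+1}=e^{\ell j/n}E_j$,
$$E_jW_j=\frac1n\sum_{i=j+1}^nE_i\le W(0)=\frac1n\sum_{i=1}^nE_i .\tag{7}$$

We claim that
$$W(q)\le e^{\ell q}\big(W(q+h)+h\big)\qquad\text{for }0\le h\le\min(1/n,1-q).\tag{8}$$
As $W_j-W_{j+1}\ge1/n$, the right side is nonincreasing in $h$, so it suffices to treat the largest $h$. If $q\ge1-1/n$, then $W(q)=e^{\ell(n-1)/n}(1-q)$ and (8) follows. Otherwise write $q=(j+x)/n$ with $j\le n-2$ and $0\le x<1$. For $h=1/n$, the right side of (8) equals
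$$(1-x)e^{\ell x/n}W_j+xe^{-\ell(1-x)/n}W_{j+1}\ge W(q)+\frac\ell n\,x(1-x)(W_j-W_{j+1}),$$
where we used $e^s\ge1+s$. This proves (8).

On a slot of length $\sigma\ge\tau$, condition (6) therefore holds with $\theta=1/n$ and $\rho(q)=e^{\ell q}$. The corresponding function $\kappa(s)=e^{(\ell-Ls)_+}$ is nonincreasing. Hence, for $0\le r\le\sigma$,
$$\int_0^r\kappa(\sigma-t)\,dt\le\frac r\sigma\int_0^\sigma\kappa\le\frac r\tau\int_0^\tau\kappa=r\,\frac{e^\ell-1}\ell .\tag{9}$$

Take a $\frac1n$-sparse control with dwell time $\tau$ that aligns the crowd at time $T$. We may assume that its slots are finite. Let $w$ solve (4) with
$$w_a(0)=\min(v_a(0),R),\qquad p_a(t)=\mathbf 1_{A(t)}(a)\,\mathbf 1_{t<T}.$$
Lemma 3 gives $w\le v$ on $[0,T]$, so $w\le\epsilon$ from time $T$ on. Apply Lemma 6 and (9) on every slot up to the one containing $T$, and sum. By (5),
$$(R-\epsilon)W(0)-D(0)\le\frac Tn\,\frac{e^\ell-1}\ell ,$$
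which by (7) reads
$$T\ge\Big(R-\epsilon-\frac{D(0)}{W(0)}\Big)\Theta_n .\tag{10}$$
In case (i) we have $D(0)=0$, and the claim follows.

In case (iii), $m(0,y)>0$ for every $y<R$. By (7), $W(q)/W(0)\le1/E_{\lfloor nq\rfloor}$. This is at most $1$ and tends to $0$ for every $q>0$. The integrand of $D(0)$ vanishes below the initial velocity support, so $D(0)/W(0)\to0$ by dominated convergence.

Finally, for $0\le s<n$,
$$E_{n-s}/E_n=e^{-\ell s(2n-1-s)/(2n)}\le e^{-\ell s/2},$$
and this ratio tends to $e^{-\ell s}$ for fixed $s$. Therefore
$$\Theta_n\sim\frac{\ell\,E_n}{(e^\ell-1)(1-e^{-\ell})}=\frac{\ell\,e^{\ell(n-1)/2}}{4\sinh^2(\ell/2)} .\tag{11}$$
This proves the lower bound in (iii).

### 3.3 The cyclic strategy

Consider (4) with $n$ equally weighted agents starting at $R$. Brake them in cyclic order, with $p=1$, on the slots $[k\tau,(k+1)\tau)$, $k\ge0$.

**Step 1: reduction to (4).** When $w_i>w_j$ we have $\dot w_i-\dot w_j\le p_j-p_i$. The integral of $p_j-p_i$ over any interval is at most $\tau$, since the two agents are braked alternately. Hence
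$$\max_iw_i-\min_iw_i\le\tau\tag{12}$$
at all times. By Lemma 4 with $r=\epsilon-\tau$, it suffices to bound the first time at which $\max_iw_i=\epsilon$.

**Step 2: ordering.** For $1\le j\le n$, let $w_j^k$ be the value at time $k\tau$ of the agent braked in slot $k+j-1$. The map $w^k\mapsto w^{k+1}$ does not depend on $k$, and it preserves the componentwise order by Lemma 3. Since $w^1\le w^0$, we get $w^{k+1}\le w^k$ for all $k$. Unbraked agents do not slow down, so
$$w_j^{k+1}\ge w_{j+1}^k\ge w_{j+1}^{k+1}\qquad(1\le j<n).$$
Thus $w_1^k\ge\dots\ge w_n^k$. For $1\le j<n$, define the nonnegative quantities
$$g_j^k=w_j^k-w_{j+1}^k,\qquad d_j^k=g_1^k+\dots+g_j^k,\qquad g_0^{k+1}=w_1^k-w_1^{k+1}.$$

**Step 3: transport of the gaps.** Restart the flow of Section 2.2 at time $k\tau$. It fixes $w_1^k$, and after one slot it maps $[w_{j+1}^k,w_j^k]$ onto an interval of length $g_{j-1}^{k+1}$. For $z$ inside this interval, $q_t(z)$ equals $j/n$ until the braked agent crosses $z$, and $(j-1)/n$ afterwards. By Lemma 5 the braked agent has $\dot z_a\le-1$, so the crossing occurs within time $d_j^k$. Hence
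$$e^{-\ell(j-1)/n-Ld_j^k/n}\,g_j^k\le g_{j-1}^{k+1}\le e^{-\ell(j-1)/n}\,g_j^k .\tag{13}$$

Let $1\le i_1\le i_2\le n-1$ and $s=n-1-i_2$. Iterating the right inequality $s$ times and using (12) gives
$$\sum_{i=i_1}^{i_2}g_i^k\le\tau\exp\Big(-\frac{\ell s}n\Big(i_1+\frac{s-1}2\Big)\Big).$$
If $k<s$, the left side is zero, because the initial gaps are zero.

Apply this to the range $[1,\min(j,\lfloor n/2\rfloor)]$, for which $s+1\ge n/2$. If $j>n/2$, apply it also to $[\lfloor n/2\rfloor+1,j]$. We obtain $d_j^k\le2\tau e^{-\ell(n-1-j)/4}$, and so
$$L\sum_{j=1}^{n-1}\sup_kd_j^k\le\frac{2\ell}{1-e^{-\ell/4}}\le8+2\ell .$$
Iterating the left inequality of (13) now yields
$$g_j^k\le e^{(8+2\ell)/n}E_j\,g_0^{k+j}\qquad(0\le j<n,\ k\ge1).\tag{14}$$

**Step 4: summation.** During slot $k-1$, the distance $y$ of the braked agent below $w_1^{k-1}$ satisfies $\dot y\ge1-Ly$ and starts at $0$. Therefore
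$$\sum_{j=0}^{n-1}g_j^k=w_1^{k-1}-w_n^k\ge\frac{1-e^{-\ell}}L .$$
Put $F=\sum_{j=0}^{n-1}E_j$. Summing over $1\le k\le K$ and using (14) gives
$$K\,\frac{1-e^{-\ell}}L\le e^{(8+2\ell)/n}F\,\big(R-w_1^{K+n-1}\big).$$
Choosing the least $K$ for which this forces $w_1^{K+n-1}\le\epsilon$, we find
$$T_{n,\tau}\le e^{(8+2\ell)/n}(R-\epsilon)\frac{\ell F}{1-e^{-\ell}}+n\tau .\tag{15}$$

It remains to compare $F$ with $\Theta_n$. Give each $s\in\{0,\dots,n-1\}$ the probability $E_{n-1-s}/F$, and let $\bar s$ be the mean. For $n\ge4$,
$$e^{-\ell s}\le\frac{E_{n-1-s}}{E_{n-1}}=e^{-\ell s(2n-3-s)/(2n)}\le e^{-\ell s/4}.$$
Moreover $\ell se^{-\ell s/4}\le3e^{-\ell s/8}\le3e^{-\ell\lfloor s/8\rfloor}$. Hence
$$\ell\bar s\le\frac{\sum_{s<n}\ell se^{-\ell s/4}}{\sum_{s<n}e^{-\ell s}}\le24 .$$
Jensen's inequality gives
$$e^{-\ell}\sum_{j=1}^nE_j=\sum_{s=0}^{n-1}E_{n-1-s}\,e^{-\ell(s+1)/n}\ge Fe^{-(24+\ell)/n}.$$
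Inserting this into (15) proves (ii). The equality in (iii) then follows from (11). $\square$

### 3.4 Scope of the example

**Remark 1 (Lipschitz feedbacks).** The bound (i) is also asymptotically sharp among the feedbacks allowed in (1). Let $\tau<\epsilon$, and let $T$ be the bound in (ii). Take $\mu^0\in P_c^{ac}$ made of $n$ bunches of equal mass, with velocities in $[R',R]$, lying in spatial intervals more than $2RT+2$ apart. Under the cyclic strategy speeds stay at most $R$, so the bunches remain in separated vertical strips. The strategy is then the Lipschitz feedback $-\zeta_i(x)v/\max(|v|,r)$, where $\zeta_i$ is a cutoff for the active strip. Part (i) applies with $R'$, which can be arbitrarily close to $R$. For general data, our upper bounds are proved only for agentwise controls.

**Remark 2 (smooth kernels and higher dimensions).** In any dimension, let $v^1$ denote the first component of $v$, put $\langle v\rangle=\sqrt{1+|v|^2}$, and set
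$$\xi_\delta(v)=\frac L{1+e^{-v^1/(\delta\langle v\rangle)}} .$$
The kernel $\xi_\delta(v)v$ is smooth and Lipschitz, with $0<\xi_\delta<L$ and $\xi_\delta(v)v^1\ge L(v^1)_+-L\delta\langle v\rangle$. Fix $n$, $\tau$ and a datum with $v_a^1(0)\ge R$, and suppose that alignment occurs at a time $T\le(R-\epsilon)\Theta_n$. Speeds on $[0,T]$ are bounded independently of $\delta$. Lemma 3 then gives $w_a\le v_a^1+C\delta t$, where $w$ starts at $R$ and has the control $p$ of Section 3.2. The proof of (10) yields $T\ge(R-\epsilon-C\delta T)\Theta_n$.

Thus (i) is approached in every dimension within the class (2). However, $\delta$ must depend on $n$, and the Lipschitz constants blow up when $d\ge2$. We do not know whether a single kernel can force exponential time for $d\ge2$.

The slowdown does not occur for reciprocal interactions, such as those of the Cucker–Smale model.

**Proposition 7.** *If $\psi$ satisfies (2) and $\psi(-x,-v)=-\psi(x,v)$, then $T_{n,\tau}=O(n\log n)$ for fixed $\tau$, $\epsilon$ and $\mu^0\in P_c^{ac}$.*

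*Proof.* Let $R>\epsilon$ bound the initial speeds, and split the crowd into $n$ equal groups. Put $M_A=\int_A|v_a|\,d\mathbb P$ and $M=M_{\mathcal A}$. On each slot of length $\tau$, apply $u_a=-v_a/R$ to the group $A$ with the largest $M_A$ at the start of the slot. Speeds remain at most $R$.

Write $e_a=v_a/|v_a|$, with $e_a=0$ if $v_a=0$. By symmetry, the interactions contribute $-\frac12\iint\xi\,(e_b-e_a)\cdot(v_b-v_a)\le0$ to $\dot M$. Hence
$$\dot M\le-M_A/R,\qquad \dot M_A\ge-(L+1/R)M_A-LM/n .$$
If $M=M_0$ at the start of the slot, it follows that $M_A\ge M_0/(2n)$ for a time independent of $n$. Each slot therefore multiplies $M$ by at most $1-\beta/n$, with $\beta>0$ fixed. After $O(n\log n)$ slots, $M\le n^{-2}$.

From then on, $\frac d{dt}|v_a|\le Ln^{-2}-\mathbf 1_{A(t)}(a)|v_a|/R$. One last sweep, holding each group for a time $\max(\tau,R\log(2R/\epsilon))$, leaves all speeds at most $\epsilon/2+O(1/n)$. $\square$

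## 4. Proof of Theorem 2

### 4.1 An estimate independent of the duration

Fix $\eta\in(0,1)$ and set
$$\theta=c+\sqrt c,\qquad U(q)=\int_q^1\sqrt{(r-2\theta)_+}\,dr,\qquad W=U^2 .$$
For small $c$ we have $W(0)=\frac49(1-2\theta)^3$ and $W(q)\le1-q$. We define $D$ with this weight.

**Lemma 8.** *The following holds for $c$ small enough, depending only on $\eta$. Let $w\le R$ solve (4) on an interval of any length $\sigma>0$, with $\int p_a\,d\mathbb P\le c$. If the agents with $\int p_a\,dt>0$ have mass at most $\theta$, then $D$ increases by at most $c\theta/(L(1-\eta))$ over this interval.*

*Proof.* For $q,h$ as in (6), put $X=U(q+h)$ and $Y=U(q)-U(q+h)\le h\sqrt q$. The left side of (6) is $\Delta=(X+Y)^2-e^{L\sigma q}X^2$. If $q\le\theta$, then $Y=0$ and $\Delta\le0$. Otherwise, maximizing over $X$ gives
$$\Delta\le\frac{Y^2}{1-e^{-L\sigma q}}\le\frac{\theta hq}{1-e^{-L\sigma q}}\le\frac{\theta h}{1-e^{-L\sigma}} .$$

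If $L\sigma\le\eta$, apply Lemma 6 with the constant $\rho=\theta/(1-e^{-L\sigma})$. The increase is at most $c\theta\sigma/(1-e^{-L\sigma})\le c\theta(1+\eta)/L$, which suffices.

If $L\sigma>\eta$, then $\Delta>0$ implies $q>\theta$ and $Y>\eta qX/2$. Hence $U(q+h)<2\sqrt\theta/\eta$, which for small $c$ forces $q\ge1-\eta$. We may thus take $\rho(q)=\theta\,\mathbf 1_{q\ge1-\eta}/(1-e^{-L\sigma})$. The increase is then at most
$$\frac{c\theta}{1-e^{-L\sigma}}\int_0^\sigma e^{-L(1-\eta)s}\,ds\le\frac{c\theta}{L(1-\eta)} .\qquad\square$$

### 4.2 The lower bound

Take a $c$-sparse control that aligns the crowd at time $T$, with $\mathcal N<\infty$. Let $w$ solve (4) with $w(0)=v(0)$ and $p_a=\mathbf 1_{A(t)}(a)\mathbf 1_{t<T}$. As before, $w\le\epsilon$ from time $T$ on.

We first remove the dependence on the datum. Let $\bar w$ be the uncontrolled solution. For it, $q_t=q_0>0$ on $(-\infty,R)$, so Lemma 5 gives
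$$R-\int\bar w_a(t)\,d\mathbb P=\int_{-\infty}^R(1-q_0)\,e^{-Ltq_0}\,dz\longrightarrow0\quad\text{as }t\to\infty .$$
Choose $t_0$, independent of $c$, at which this quantity is at most $\eta$. Gronwall's lemma gives $\|w(t_0)-\bar w(t_0)\|_{L^1(\mathbb P)}\le ct_0e^{2Lt_0}$. Since $W(q)\le1-q$, for small $c$ we get
$$D(t_0)\le R-\int w_a(t_0)\,d\mathbb P\le2\eta .$$

For a Borel set $I$ of times, let $\alpha(I)$ be the mean number of interventions that start in $I$. This measure has total mass $\mathcal N$. Cut $[t_0,t_0+T]$ at the first times at which $\alpha([0,t])$ reaches or exceeds $\sqrt c,\,2\sqrt c,\dots$ This gives at most $1+\mathcal N/\sqrt c$ intervals, each of whose interiors has $\alpha$-measure at most $\sqrt c$.

Consider an agent that is active for a positive time in such an interior $(s,s')$. Either it starts an intervention there, or it is active almost everywhere on $(s,s+\delta)$ for some $\delta>0$. Agents of the first kind have mass at most $\sqrt c$. Those of the second kind have mass at most $c$, by sparsity and letting $\delta\downarrow0$.

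Lemma 8 thus applies on each interval. Summing and using (5),
$$\frac49(1-2\theta)^3(R-\epsilon)-2\eta\le\Big(1+\frac{\mathcal N}{\sqrt c}\Big)\frac{c\theta}{L(1-\eta)} .$$
Since $\theta/\sqrt c\to1$, letting $c\to0$ and then $\eta\to0$ proves (i).

### 4.3 The upper bound

Let $n=\lceil1/c\rceil$. We describe one sweep of $n$ slots for (4) with $n$ equally weighted agents, all starting at a common value $V$.

Brake agent $1$ for a time $1/(L\sqrt n)$. It ends at $V-\gamma_1$, where
$$1-e^{-1/\sqrt n}\le L\gamma_1\le1/\sqrt n .$$
Suppose now that agents $1,\dots,j$ are at $V-\gamma_j$ and the others are at $V$. Brake agent $j+1$ until it joins the first $j$ agents, at a value $V-\gamma_{j+1}$. By Lemma 5 this takes a time at most $\gamma_j$, and the mass above the levels in between is at most $(n-j)/n$. Hence
$$\gamma_j\,e^{-L\gamma_j(n-j)/n}\le\gamma_{j+1}\le\gamma_j .$$
Using $e^x\le1+xe^x$, we obtain
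$$\frac1{\gamma_{j+1}}\le\frac1{\gamma_j}+e^{1/\sqrt n}L\,\frac{n-j}n ,$$
and summing gives $1/\gamma_n\le(\frac12+o(1))Ln$.

After the sweep, all agents are at $V-\gamma_n$, and $\gamma_n$ does not depend on $V$. Starting from $R$, they reach a value at most $\epsilon$ after $\lceil(R-\epsilon)/\gamma_n\rceil$ sweeps. This uses at most $(\frac12+o(1))L(R-\epsilon)n^2$ slots. Throughout, all values are at least $\epsilon-1/(L\sqrt n)$, which exceeds $\epsilon/2$ for large $n$. Lemma 4 with $r=\epsilon/2$ proves (ii). $\square$
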